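# An inverse-square law for dependent Bernoulli bandits with geometric termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli bandit with $m$ arbitrarily dependent machines ends at the first failure, and its discount sequence is scaled to have sum one. We ask how much of the joint prior must be known in order to play nearly optimally. For every $m$ and every such discount sequence, the $d$-dimensional marginals of the prior determine a strategy whose expected payoff is within $C/d^2$ of the optimum, where $C$ is an absolute constant. For geometric discounting with factor $\alpha\in[\frac12,1]$ and horizon $n$, and for $d\le\min(m,n)/1000$, the minimax loss is of order
$$d^{-2}\exp\{-\Theta(d\sqrt{1-\alpha}+d^2/\min(m,n))\}.$$
In the worst case, a strategy with loss $\varepsilon$ must use on the order of $1/\varepsilon$ machines. Yet marginals of dimension of order $1/\sqrt\varepsilon$ are necessary and sufficient for finding one.

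*Keywords:* Bernoulli bandit; geometric termination; dependent machines; stay-on-a-winner; approximate inclusion–exclusion

## 1. Introduction

In a Bayesian bandit problem the decision maker chooses repeatedly among several machines, guided by a prior distribution for their success probabilities. Most structural results assume that the machines are independent, as does the stay-on-a-winner rule of Berry [3]. Extensions to dependent machines, such as that of Samaranayake [12], restrict the form of the dependence.

Berry and Viscusi [4] studied the problem in which the first failure ends play. One of their applications is a patient who receives one drug each week for as long as he survives. When a single stage carries all the payoff, they showed that it is optimal to stay with one machine, whatever the dependence. The best machine can be read off the one-dimensional marginals of the prior, so the dependence need not even be known. When payoffs accrue with geometric discounting, they reached the same conclusion for independent machines.

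With accruing payoffs and dependent machines the conclusion fails. This case has reappeared in the study of users who leave a recommender system. Ben-Porat, Cohen, Leqi, Lipton and Mansour [2] solved it for two machines and a two-point prior, where a switch can be optimal. Keinan and Ben-Porat [7] proved that optimal strategies eventually stop switching when the prior has finite support and all its success probabilities are distinct. They also gave planning algorithms, which take the whole joint prior as input.

The whole joint prior is rarely available. A study in which no patient receives more than $d$ drugs reveals at most the $d$-dimensional marginals, however many patients it enrolls. The problem considered here is the cost of knowing only these marginals. For a terminal reward the cost is zero already at $d=1$. Related questions about one-dimensional marginals in static optimization are treated by Agrawal, Ding, Saberi and Ye [1]. We know of no earlier bound for the present problem.

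In Section 3 we show that the cost is at most $C/d^2$ of the total available payoff. This holds for every prior, every summable discount sequence and every number of machines. It depends on termination: in the ordinary bandit the cost can approach $\frac12$ for every $d$. We also show that, for fixed $\varepsilon$, a strategy with loss $\varepsilon$ can be learned from a number of patients that is polynomial in $m$, of degree $O(1/\sqrt\varepsilon)$, provided study patients may be followed beyond the payoff horizon. This number depends neither on the horizon nor on the support of the prior. The learning guarantees in [2] concern one or two support points. Those of Kwon, Efroni, Caramanis and Mannor [8], for bandits without termination, grow exponentially with the smaller of the horizon and the number of support points.

In Section 4 we take the geometric discount sequences of [4], with factor between $\frac12$ and $1$ and with finite or infinite horizon. We determine the order of the cost in all four parameters, for $d$ up to a fixed fraction of the horizon and of the number of machines. In particular, the rate $1/d^2$ cannot be improved. We also find the cost of using at most $k$ machines, which in the worst case is of order $1/k$.

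The closest mathematical work is on approximate inclusion–exclusion, begun by Linial and Nisan [9] and sharpened in [5, 6]. The probability of an intersection of $k$ events is determined by the $d$-fold intersections to within about $\exp(-cd^2/k)$. When $k$ is of order $d^2$ this error is a constant, whereas we need an error of order $1/k$. The main new step is that the error in the expected payoff of a strategy can be made smaller by a factor equal to *its own loss plus $1/k$*. Nearly optimal strategies can thus be evaluated far more accurately than general ones. The proof applies the convexity behind the terminal reward theorem of [4] on all time scales at once.

## 2. Statement of the general problem

There are $m\ge2$ machines. Their success probabilities $p=(p_1,\dots,p_m)$ have an arbitrary distribution $F$ on $[0,1]^m$. Given $p$, all trials are independent. A success at stage $t$ pays $\alpha_t\ge0$, and the first failure ends play. The discount sequence $A=(\alpha_1,\alpha_2,\dots)$ is normalized by
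$$\sum_t\alpha_t=1,$$
and we put $T_t=\sum_{u\ge t}\alpha_u$.

Only histories without a failure call for a decision. A strategy is therefore a sequence of machines $\tau=(i_1,i_2,\dots)$. Its expected payoff is
$$V_F(\tau)=\sum_t\alpha_t\,\mathrm E Z_t,\qquad Z_t=\prod_{u\le t}p_{i_u}.$$
By compactness the maximum $V^*(F)$ is attained. The *loss* of $\tau$ is
$$L_F(\tau)=V^*(F)-V_F(\tau).$$
For a randomized strategy, the payoff and the loss are averaged over the randomization.

Write $F\sim_dF'$ if every set of at most $d$ coordinates of $p$ has the same distribution under $F$ and $F'$. Define
$$R_d=\sup_F\ \inf_\pi\ \sup_{F'\sim_dF}L_{F'}(\pi),\qquad D_d=\sup_{F\sim_dF'}|V^*(F)-V^*(F')|,$$
where $\pi$ ranges over randomized strategies. Thus $R_d$ is the minimax loss of a decision maker who knows only the $d$-dimensional marginals, and $D_d$ is his uncertainty about the optimal payoff. Let $\mathcal S_k$ be the set of strategies that use at most $k$ different machines, and put
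$$\Gamma_k=\sup_F\ \inf_{\tau\in\mathcal S_k}L_F(\tau).$$
All three quantities depend on $A$ and $m$.

A function of $p$ has *order* $d$ if it is a finite sum of bounded measurable functions, each depending on at most $d$ coordinates. Its expectation is then determined by the $d$-dimensional marginals. Orders add under multiplication.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3. Arbitrary discounting case

The following theorem places no condition on the prior, on the number of machines or on the shape of the discount sequence.

**Theorem 3.1.** *For every $m$, every normalized discount sequence and every $d\ge1$,*
$$R_d\le C/d^2,\qquad D_d\le C/d^2 .$$
*The first bound is achieved without randomization.*

**Remark.** Lemma 3.1 and Lemma 3.3(b) alone would give $C(\log d)/d^2$ for $d\ge2$. The sharp rate requires Lemma 3.2, which says that truncating large hazards does little to improve a nearly optimal strategy.

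A *grid* is a finite set of integers $Q=\{0=t_0<t_1<\dots<t_r\}$. Its *blocks* are the sets $\{t_{l-1}+1,\dots,t_l\}$ for $1\le l\le r$. With $t_{r+1}=\infty$, its *mesh* is
$$\max_{0\le l\le r}\ \sum_{t_l<t<t_{l+1}}\alpha_t .$$
Let $Q(k)$ consist of $0$ and the stages $\min\{t:\alpha_1+\dots+\alpha_t\ge l/k\}$ for $1\le l<k$. This grid has at most $k-1$ blocks and mesh at most $1/k$. Moreover $Q(k)\subseteq Q(2k)$.

Given a grid and a strategy $\tau$, set
$$Y_t=\prod_B\Big(\frac1{|B|}\sum_{u\in B}p_{i_u}^{|B|}\Big),\tag{3.1}$$
where $B$ runs over the blocks contained in $\{1,\dots,t\}$.

**Lemma 3.1.** *We have $Y_t\ge Z_t$. If the mesh is at most $\gamma$, then for every $F$ some strategy $\sigma$ that switches only between consecutive blocks satisfies*
$$V_F(\tau)\le\sum_t\alpha_t\mathrm EY_t\le V_F(\sigma)+\gamma .$$
*In particular, $\Gamma_k\le1/(k+1)$.*

**Proof.** The inequality $Y_t\ge Z_t$ follows from the inequality of the arithmetic and geometric means.

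Independently in each block, choose a stage $u$ uniformly and use Machine $i_u$ throughout the block. After the last block keep the current machine; if there are no blocks, use Machine 1 throughout. Call the resulting random strategy $\sigma$, and let $Z^\sigma_t$ be its survival products.

Let $\underline t$ be the largest grid point not exceeding $t$. The average of $Z^\sigma_{\underline t}$ over the choice of $\sigma$ is $Y_t$. Since $Z^\sigma_t$ is nonincreasing,
$$\sum_t\alpha_t(Z^\sigma_{\underline t}-Z^\sigma_t)\le\gamma\sum_{l<r}(Z^\sigma_{t_l}-Z^\sigma_{t_{l+1}})+\gamma Z^\sigma_{t_r}=\gamma .$$
Take expectations and select the best realization of $\sigma$. The grid $Q(k+1)$ gives the last assertion. ∎

We next define increasing caps $\kappa_j(u)$ for the hazard at stage $u$. Put $\kappa_0(u)=0$. For $j\ge1$, put
$$\kappa_j(u)=\kappa_{j-1}(u)+3/|B|\quad\text{if $u$ lies in the block $B$ of }Q(2^j),$$
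and $\kappa_j(u)=0$ if $u$ lies in no block of $Q(2^j)$. Since the grids are nested, $\kappa_j\ge\kappa_{j-1}$, and $\kappa_0,\dots,\kappa_j$ are constant on each block of $Q(2^j)$.

For a strategy $\tau$, let $\lambda_u=-\log p_{i_u}\in[0,\infty]$ and
$$Z^{(j)}_t=\exp\Big\{-\sum_{u\le t}\min(\lambda_u,\kappa_j(u))\Big\}.$$
Then $1=Z_t^{(0)}\ge Z_t^{(1)}\ge\dots\ge Z_t$.

**Lemma 3.2.** *For every $F$, $\tau$ and $j\ge0$,*
$$\Delta_j:=\sum_t\alpha_t\mathrm E\,(Z^{(j)}_t-Z_t)\le2\big(L_F(\tau)+2^{-j}\big).$$

**Proof.** Let $j\ge1$, and let $Y_t$ be given by (3.1) for the grid $Q(2^j)$. We claim that, for every $p$,
$$Z^{(j)}_t\le\max\{Y_t,\ e^{-2}Z^{(j-1)}_t\}.\tag{3.2}$$
For a block $B\subseteq\{1,\dots,t\}$, let $\kappa_B$ be the value of $\kappa_j$ on $B$, and put
$$\mu_B=\sum_{u\in B}\min(\lambda_u,\kappa_B).$$

Suppose first that $\mu_B>|B|\kappa_B-1$ for some such block. The corresponding sum with the cap $\kappa_{j-1}$ is at most $|B|\kappa_B-3$. Hence $Z_t^{(j)}\le e^{-2}Z_t^{(j-1)}$.

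Suppose instead that $\mu_B\le|B|\kappa_B-1$ for every such block. Then for all $y\in[0,\infty]$,
$$e^{-y}\ge e^{-\mu_B}\big(1+\mu_B-\min(y,|B|\kappa_B)\big).$$
For $y\le|B|\kappa_B$ this is the tangent line inequality at $\mu_B$, and for larger $y$ the right side is nonpositive. Put $y=|B|\lambda_u$ and average over $u\in B$. This shows that the factor of (3.1) belonging to $B$ is at least $e^{-\mu_B}$. Hence $Y_t\ge Z_t^{(j)}$, and (3.2) is proved.

Both $Y_t$ and $Z_t^{(j-1)}$ are at least $Z_t$, so (3.2) gives
$$Z_t^{(j)}-Z_t\le(Y_t-Z_t)+\tfrac14(Z_t^{(j-1)}-Z_t).$$
By Lemma 3.1, $\sum_t\alpha_t\mathrm EY_t\le V^*(F)+2^{-j}$. Therefore
$$\Delta_j\le L_F(\tau)+2^{-j}+\tfrac14\Delta_{j-1}.$$
Since $\Delta_0\le1$, the lemma follows by induction. ∎

For $r\in[0,1]$, call $\hat r$ a *$\delta$-approximation* of $r$ if
$$r\le\hat r\le r+\delta(1-r).$$

**Lemma 3.3.** *Let $0<\delta\le\frac13$.*

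*(a) For $K\ge1$ there is a polynomial of degree at most $C(\sqrt{K\log(1/\delta)}+\log(1/\delta))$ that is a $\delta$-approximation of $e^{-x}$ on $[0,2K]$.*

*(b) There is a polynomial of degree at most $C\sqrt{k\log(1/\delta)}$ that is a $\delta$-approximation of $y_1\cdots y_k$ on $[0,1]^k$.*

**Proof.** (a) We adapt the standard random walk argument for Chebyshev expansions (cf. Sachdeva and Vishnoi [11]). Let $S$ be the difference of two independent Poisson variables with mean $K/2$. Write $x=K(1-\cos\theta)$, so that $e^{-x}=\mathrm E\cos S\theta$. For $s\ge\sqrt{2K}$, the function
$$P(x)=1-\mathrm E[\,1-\cos S\theta\,;\ |S|\le s\,]$$
is a polynomial in $x$ of degree at most $s$, and
$$P(x)-e^{-x}=\mathrm E[\,1-\cos S\theta\,;\ |S|>s\,]\ge0 .$$
When $|S|>s$ we have
$$1-\cos S\theta\le\min(2,S^2x/K)\le(S^2/K)\min(1,x)\le2(S^2/K)(1-e^{-x}).$$
Also $\mathrm ES^4=3K^2+K\le4K^2$. The Cauchy–Schwarz inequality now gives
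$$P(x)-e^{-x}\le4\,\mathrm P(|S|>s)^{1/2}(1-e^{-x}).$$
Finally, $\mathrm Ee^{zS}\le e^{Kz^2}$ for $|z|\le1$, so
$$\mathrm P(|S|>s)\le2\exp\{-\min(s^2/(4K),\,s/2)\}.$$
A value of $s$ of the stated size makes this at most $\delta^2/16$.

(b) We use the following result of Buhrman, Cleve, de Wolf and Zalka [5] (see also [14]). There is a real polynomial $f$ of degree at most $C\sqrt{k\log(1/\delta)}$ that differs from $y_1\cdots y_k$ by at most $\delta$ on $\{0,1\}^k$.

The polynomial $f^2/f(1,\dots,1)^2$ equals $1$ at $(1,\dots,1)$ and lies in $[0,\delta]$ at every other vertex. Replace it by its multilinear form. The value of that form at $y\in[0,1]^k$ is its mean over independent Bernoulli variables with parameters $y_l$. This mean is a $\delta$-approximation of $y_1\cdots y_k$. ∎

**Lemma 3.4.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le\frac18$ and $d\ge C_0\sqrt{k\log(1/\delta)}$. For each $\tau\in\mathcal S_k$ there is a functional $\hat V_F(\tau)$, determined by the $d$-dimensional marginals of $F$, such that for every $F$*
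$$0\le\hat V_F(\tau)-V_F(\tau)\le4\delta\big(L_F(\tau)+1/k\big).\tag{3.3}$$

**Proof.** Divide the stages into at most $k$ classes, on each of which $\tau$ uses a single machine. We construct functions $\hat Z_t$ of order $d$, with values in $[0,1]$ and not depending on $F$. We then put $\hat V_F(\tau)=\sum_t\alpha_t\mathrm E\hat Z_t$.

If $\delta<1/k$, write $Z_t$ as a product with one factor for each class. Lemma 3.3(b) with accuracy $\delta^2\le\delta/k$ gives the result.

Now let $\delta\ge1/k$. Put $J=\lceil\log_2k\rceil$ and $\delta_j=4^{j-J-1}\delta$. Factor $Z_t$ as $r_1\cdots r_{J+1}$, where
$$r_j=Z_t^{(j)}/Z_t^{(j-1)}\quad(j\le J),\qquad r_{J+1}=Z_t/Z_t^{(J)} .$$
For $j\le J$, the function
$$-\log r_j=\sum_{u\le t}\big[\min(\lambda_u,\kappa_j(u))-\min(\lambda_u,\kappa_{j-1}(u))\big]$$
has order 1. It lies in $[0,3\cdot2^j]$, because each block of $Q(2^j)$ contributes at most 3. Lemma 3.3(a) thus provides a $\delta_j$-approximation $\hat r_j$ of $r_j$.

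The last factor $r_{J+1}$ is a product over the classes of numbers in $[0,1]$, each depending on one machine. Lemma 3.3(b) provides a $\delta_{J+1}$-approximation $\hat r_{J+1}$ of it.

Set $\hat Z_t=\hat r_1\cdots\hat r_{J+1}$. Its order is at most
$$C\sum_{j\le J}\sqrt{2^j\log(1/\delta_j)}+C\sum_{j\le J}\log(1/\delta_j)+C\sqrt{k\log(1/\delta)}.$$
The first sum is at most $C\sqrt{k\log(1/\delta)}$, since $\log(1/\delta_j)\le3(J+1-j)\log(1/\delta)$. The second is at most $C\log^2k\le C\sqrt k$, since $\delta\ge1/k$. So the order is at most $d$ if $C_0$ is large enough.

With the convention $Z_t^{(J+1)}=Z_t$,
$$0\le\hat Z_t-Z_t=\sum_{j=1}^{J+1}\Big(\prod_{i<j}r_i\Big)(\hat r_j-r_j)\Big(\prod_{i>j}\hat r_i\Big)\le\sum_{j=1}^{J+1}\delta_j\big(Z_t^{(j-1)}-Z_t^{(j)}\big).$$
As $Z_t^{(j)}\ge Z_t$, Lemma 3.2 gives
$$\hat V_F(\tau)-V_F(\tau)\le\sum_{j=1}^{J+1}2\delta_j\big(L_F(\tau)+2^{1-j}\big)\le\tfrac83\delta L_F(\tau)+4\delta\,2^{-J}.$$
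This implies (3.3). ∎

**Proof of Theorem 3.1.** Let $k$, $\delta$ and $d$ be as in Lemma 3.4, and fix the $d$-dimensional marginals. They determine the numbers $\hat V(\tau)$ for $\tau\in\mathcal S_k$, and hence their supremum $\hat V^*$. Choose $\hat\tau\in\mathcal S_k$ with $\hat V(\hat\tau)\ge\hat V^*-\delta/k$.

For every $F$ with the given marginals, (3.3) shows that
$$\hat V^*\ge V^*(F)-\Gamma_k,\qquad \hat V(\tau)\le V^*(F)-\tfrac12L_F(\tau)+4\delta/k .\tag{3.4}$$
Thus $V^*(F)$ lies in $[\hat V^*-4\delta/k,\ \hat V^*+\Gamma_k]$, and $L_F(\hat\tau)\le2\Gamma_k+10\delta/k$. Consequently
$$\max(R_d,D_d)\le2\Gamma_k+10\delta/k .\tag{3.5}$$
Take $\delta=\frac18$ and $k=\lfloor d^2/(3C_0^2)\rfloor$, and use $\Gamma_k\le1/k$. If this $k$ is zero, then $d$ is bounded and the theorem follows from $R_d,D_d\le1$. ∎

The marginals need not be known exactly. In a *study*, each patient has his own vector $p$, drawn independently from $F$. He receives a finite sequence of machines and is observed until he fails or completes the sequence. The sequence may extend beyond the last stage that carries payoff.

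**Corollary 3.1.** *For $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. For every $m$ and $A$ there is a nonadaptive study with at most $C_\varepsilon m^{C/\sqrt\varepsilon}$ patients, each receiving at most $C/\sqrt\varepsilon$ different machines. For every $F$ it yields, with probability at least $1-\varepsilon$, a strategy with loss at most $\varepsilon$.*

**Proof.** Take $k=2^J\in[7/\varepsilon,14/\varepsilon]$, $\delta=\frac18$ and $d=\lceil C_0\sqrt{3k}\,\rceil$. As classes in Lemma 3.4, use the blocks of $Q(k)$ together with the set of all later stages. Consider only strategies that are constant on each class. By Lemma 3.1, one of them has loss at most $1/k$.

Suppose class $l$ contains $s_l$ of the first $t$ stages and is assigned Machine $i$. Put $x_l=p_i^{s_l}$. Let $a_{lj}$ be $s_l$ times the value of $\kappa_j$ on the class, so that $a_{lj}\le3J$. Then $\hat Z_t$ is a polynomial of degree at most $d$, depending only on $\varepsilon$, in the variables
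$$\min(-\log x_l,\,a_{lj})\qquad\text{and}\qquad\min(1,\,x_le^{a_{lJ}}).$$
Hence
$$\hat Z_t=\sum_I g_{I,t}\big((x_l)_{l\in I}\big),$$
where $I$ runs over sets of at most $d$ classes. The functions $g_{I,t}$ do not depend on the assignment of machines. Their bounds and Lipschitz constants depend only on $\varepsilon$. Replace each by a Bernstein polynomial with uniform error at most $2^{-k}/(2k)$. The degrees and coefficients of these polynomials are bounded in terms of $\varepsilon$.

Fix $I$ and an assignment of machines to its classes. Draw $t$ with probability $\alpha_t$. Then draw a monomial of the corresponding polynomial, with probability proportional to the absolute value of its coefficient. The expectation of that monomial is the probability that a patient completes a certain sequence involving at most $d$ machines. One patient therefore gives an unbiased estimate, bounded in terms of $\varepsilon$, of the discounted expectation of the polynomial.

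There are at most $2^km^d$ quantities to estimate. By Hoeffding's inequality, $C_\varepsilon\log m$ patients for each give all the values $\hat V_F(\tau)$ to within $1/k$, with probability at least $1-\varepsilon$. The strategy with the largest estimate then has $\hat V_F\ge V^*(F)-3/k$. By (3.4) its loss is at most $7/k\le\varepsilon$. ∎

**Example 3.1.** Theorem 3.1 has no analogue without termination, as a secret sharing construction shows. Fix $d$, let $g=2^r$, and let the payoff be the proportion of successes in $n=\lceil\sqrt g\,\rceil$ stages.

Let $\xi_1,\dots,\xi_d$ be independent and uniform modulo $g$. For each $\xi_l$ there is a group of $r$ signal machines, whose success probabilities are half its binary digits. There are also $g$ candidate machines. Candidate $z+\xi_1+\dots+\xi_d \pmod g$ always succeeds and the others always fail. Here $z$ is a parameter of the prior.

A set of $d$ machines either contains no candidate or misses a whole group. So the $d$-dimensional marginals do not depend on $z$. A decision maker who knows $z$ can try each signal machine $r$ times and then use the indicated candidate. His payoff tends to 1 as $r\to\infty$. A strategy that does not depend on $z$ finds the good candidate with probability at most $n/g$, on average over $z$. Its average payoff is at most $\frac12+n/g$.

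## 4. Geometric discounting case

We now suppose that
$$\alpha_t\ \text{is proportional to}\ \alpha^{t-1}\ \text{for }t\le n,\qquad\alpha_t=0\ \text{for }t>n,\tag{4.1}$$
where $\frac12\le\alpha\le1$. The horizon $n$ may be infinite if $\alpha<1$, and then $1/n$ is read as $0$. Put
$$h=d\sqrt{1-\alpha}+\frac{d^2}{\min(m,n)} .$$

**Theorem 4.1.** *For the discount sequence (4.1) and every $d\ge1$,*
$$\max(R_d,D_d)\le C\,d^{-2}e^{-ch}.$$
*If $d\le\min(m,n)/1000$, then also*
$$\min(R_d,D_d)\ge c\,d^{-2}e^{-Ch}.$$

**Remark.** The lower bound on the loss applies to every study in which each patient receives at most $d$ different machines, adaptive or not and of any size. The distribution of its data depends only on the $d$-dimensional marginals.

The proof uses the following result, which measures the failure of the stay-on-a-winner rule.

**Theorem 4.2.** *For the discount sequence (4.1), $\Gamma_k\le3\alpha^{k/2}/k$, and this bound is achieved with at most $k-1$ switches. If $k\le\min(m,n)/62$, then $\Gamma_k\ge c\,\alpha^{98k}/k$.*

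We first construct a prior under which a good strategy must keep leaving machines that have never failed.

**Lemma 4.1.** *Let $1\le k\le n/20$. There are a prior $G$ on $K\le62k$ machines and a stage $N$ with $T_N\ge\frac12\alpha^{3k}$ such that the following holds. Every strategy that uses at most $k$ machines during the first $N$ stages has*
$$L_G(\tau)\ge\varepsilon_k:=c\,\alpha^{98k}/k .$$

**Proof.** *Parameters.* Put
$$\lambda=\log(1/\alpha)+1/n,\qquad a=e^{-40\lambda},\qquad b=ae^{-9/n},\qquad \alpha b=e^{-\mu}.$$
Then $0<\lambda<1$ and $41\lambda\le\mu\le49\lambda$. Let
$$\ell=\max\Big(1,\Big\lfloor\frac1{10k\mu}\Big\rfloor\Big),\qquad q=2^{-1/\ell},\qquad K=2k+\Big\lceil\frac3{\mu\ell}\Big\rceil,\qquad N=K\ell .$$
Since $\ell\ge1/(20k\mu)$, we have $K\le62k$. Also
$$N\le3k\ell+3/\mu\le3k+4/\mu\le3k+1/(10\lambda)\le n/4 .$$
It follows that $T_N\ge\frac34\alpha^N\ge\frac12\alpha^{3k}$.

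In what follows all stages satisfy $t\le n$. Define
$$\omega_t=\alpha_tb^t,\qquad\rho(t)=(b/a)^t\alpha_t/T_t,$$
and, for $1\le j\le K$,
$$t_j=(j-1)\ell+1,\qquad w_j=\frac{a\rho(t_j)}{1-a},\qquad e_j(t)=\omega_t\Big(1-\frac{\rho(t_j)}{\rho(t)}\Big).$$
For $t\le n/2$ we have $T_t/\alpha_t\ge\int_0^{n/2}\alpha^u\,du\ge1/(2\lambda)$. Since $a/(1-a)\le1/(40\lambda)$, this gives $w_j\le1$.

Let $\Phi_j=\sum_{t<t_j}e_j(t)$. We claim that
$$e_j(t)\ge0\ \ (t<t_j),\qquad e_j(t)\le0\ \ (t_j\le t\le3n/4),\qquad\sum_{t\le s}e_j(t)\le\Phi_j\ \ \text{for all }s.\tag{4.2}$$
If $n=\infty$, then $\rho$ is constant and $e_j=0$. If $n<\infty$, then $T_t/\alpha_t=1+\alpha+\dots+\alpha^{n-t}$. Hence for $t\le3n/4$,
$$\frac{\rho(t+1)}{\rho(t)}\le e^{-9/n}\Big(1+\frac1{n-t}\Big)\le e^{-5/n}.$$
This proves the two sign conditions. Since $t_j\le n/4$ and $e^{5/4}>3$, it also gives $e_j(t)\le-2\omega_t$ for $n/2<t\le3n/4$.

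For $t>3n/4$ we have $e_j(t)\le\omega_t$. As $n\ge20$, there are at most twice as many stages in $(3n/4,n]$ as in $(n/2,3n/4]$. Since $\omega_t$ decreases, the last part of (4.2) follows.

*The prior.* For each $j\le K$ take two support points, with the weights and success probabilities shown below.

| point | weight | $p_i$ for $i<j$ | $p_j$ | $p_i$ for $i>j$ |
|---|---|---|---|---|
| sensitive | $1$ | $b$ | $bq$ | $0$ |
| robust | $w_j$ | $a$ | $1$ | $1$ |

Each pair resembles the two-point priors of [2] for which a switch can be optimal. Let $G$ be the normalized distribution, and let $W(\tau)$ be the expected payoff computed with the unnormalized weights. The total weight is at most $2K$.

*The payoff of a strategy.* Let $J_t=\max_{u\le t}i_u$, and let $\nu_t$ be the number of stages $u\le t$ with $i_u=i_t$.

At the $j$th robust point the payoff is $1-\sum_tT_t(Z_{t-1}-Z_t)$, and $Z_{t-1}\ge a^{t-1}$. After multiplication by $w_j$, this payoff is at most
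$$w_j-\sum_{t:\,i_t<j}w_j(1-a)a^{t-1}T_t=w_j-\sum_{t:\,i_t<j}\omega_t\frac{\rho(t_j)}{\rho(t)}.$$
Now add the $j$th sensitive point. Apart from the constant $w_j$, stage $t$ contributes to the pair at most

1. $e_j(t)$, if $J_t<j$;
2. $\omega_tq^{\nu_t}$, if $J_t=j=i_t$;
3. $e_j(t)$, if $J_t=j>i_t$;
4. $0$, if $J_t>j$.

If the sequence $\tau$ is nondecreasing, case 3 does not occur and the other bounds are equalities.

The stages in case 1 form an initial segment. By (4.2), these stages and the stages $t\le N$ in case 3 together contribute at most $\Phi_j$. Indeed, if the segment ends before $t_j$, all these stages lie in $\{1,\dots,N\}$, where $\Phi_j$ is the sum of all positive terms. Otherwise the segment contributes at most $\Phi_j$, and the terms from case 3 are nonpositive.

Each stage falls under case 2 or case 3 for exactly one $j$. With $W_0=\sum_j(w_j+\Phi_j)$, we conclude that
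$$W(\tau)\le W_0+\sum_{t\le N}\omega_tq^{\nu_t}+\sum_{t>N}\omega_t .\tag{4.3}$$
Let $\tau^\circ$ use Machines $1,\dots,K$ in turn, each for $\ell$ stages, and then stay with Machine $K$. It is nondecreasing and first uses Machine $j$ at stage $t_j$. Hence
$$W(\tau^\circ)=W_0+\sum_t\omega_tq^{\nu_t}\ge W_0+\tfrac12\sum_{t\le N}\omega_t .\tag{4.4}$$

*Comparison.* Suppose $\tau$ uses at most $k$ machines during the first $N$ stages. At most $2k\ell$ of these stages have $\nu_t\le2\ell$. There $q^{\nu_t}\le q$, and elsewhere $q^{\nu_t}\le\frac14$.

Put $\Omega=\omega_1/(1-e^{-\mu})$ and $y=e^{-2k\ell\mu}$. The sequence $\omega_t$ decreases geometrically with ratio $e^{-\mu}$. So (4.3) and (4.4) give
$$W(\tau^\circ)-W(\tau)\ge\Omega\Big[\frac y4-\Big(q-\frac12\Big)(1-y)-\frac54e^{-\mu N}\Big].$$
If $\ell=1$, then $q=\frac12$. If $\ell>1$, then $y\ge e^{-1/5}>\frac45$. In both cases $(q-\frac12)(1-y)\le y/8$. Also $e^{-\mu N}\le e^{-3}y\le y/20$. The difference is therefore at least $\Omega y/16$.

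Finally, $\alpha_1\ge\max(1-\alpha,1/n)\ge\lambda/3$ and $b\ge e^{-49}$, so $\Omega\ge\alpha_1b/\mu\ge c$. Moreover $y\ge e^{-1/5-2k\mu}\ge c\,\alpha^{98k}$. Division by the total weight, which is at most $124k$, completes the proof. ∎

**Proof of Theorem 4.2.** The lower bound follows from Lemma 4.1. Any machines beyond the first $K$ are taken to be copies of Machine 1.

For the upper bound, put $k_0=\lfloor k/2\rfloor$. Form a grid from $0,1,\dots,k_0$ and, if $T_{k_0+1}>0$, the quantile grid $Q(k-k_0+1)$ of the remaining discount sequence. It has at most $k$ blocks. Its mesh is at most
$$2T_{k_0+1}/k\le2\alpha^{k_0}/k\le3\alpha^{k/2}/k.$$
Now apply Lemma 3.1. ∎

The second construction hides a survival advantage from all sets of $d$ machines. Signed measures with quadratically spaced atoms are familiar from approximation theory for Boolean functions (cf. Špalek [13], and Nisan and Szegedy [10] for the underlying degree bound). We need a version in which all the moment differences have the same sign.

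**Lemma 4.2.** *For each $d\ge1$ there are two distributions on $[0,1]$ whose moment sequences $M_0,M_1$ satisfy:*

*(a) $M_1(s)=M_0(s)$ for $s\le d$;*

*(b) $M_1(s)-M_0(s)$ is nondecreasing in $s$;*

*(c) $M_1(k)-M_0(k)\ge c\,e^{-Cd^2/k}$ for $k\ge8d$.*

**Proof.** Let $X_0,\dots,X_d$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities
$$q_l=\frac{1+l^2}{1+d^2},$$
and let $S$ be their sum. The generating function of $X_l$ is $q_l/(q_l+\zeta)$, where $\zeta=z^{-1}-1$. Partial fractions in $\zeta$ give, with $0^0=1$,
$$\mathrm P(S\le s)=1-\sum_{l=0}^dc_l(1-q_l)^s,\qquad c_l=\prod_{i\ne l}\frac{1+i^2}{i^2-l^2}.$$
Here $c_0=\prod_{i=1}^d(1+i^{-2})<4$, and for $l\ge1$,
$$|c_l|=\frac{2c_0}{1+l^2}\cdot\frac{(d!)^2}{(d-l)!\,(d+l)!}\le\frac8{1+l^2}.$$
Thus $\mathrm P(S\le s)$ is the $s$th moment of a nonzero signed measure on $[0,1]$. This measure has total mass zero and total variation at most 22. Normalize its positive and negative parts. Their moments satisfy
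$$M_1(s)-M_0(s)=\mathrm P(S\le s)/v\qquad\text{for some }0<v\le11 .$$
This proves (b). Since $S\ge d+1$, it also proves (a).

For (c), put $r=1+\lceil8d^2/k\rceil$. Then
$$\sum_{l\ge r}\mathrm EX_l\le2d^2/(r-1)\le k/4,$$
so $\sum_{l\ge r}X_l\le k/2$ with probability at least $\frac12$.

Since $k\ge8d$, we have $r\le d+1\le k/2$. Hence $u=\lfloor k/(2r)\rfloor$ is at least $k/(4r)$. For $l<r$,
$$q_lu\ge\frac{(l+1)^2k}{16d^2r}\ge\frac{(l+1)^2}{2r^2},\qquad\text{so}\qquad\mathrm P(X_l\le u)\ge\frac{(l+1)^2}{4r^2}.$$
By independence,
$$\mathrm P(S\le k)\ge\tfrac12\,4^{-r}(r!/r^r)^2\ge\tfrac12(4e^2)^{-r},$$
which gives (c). ∎

**Proof of Theorem 4.1.** Write $M=\min(m,n)$.

*Upper bound.* Take
$$k=\min\big(M,\lceil d/\sqrt{1-\alpha}\,\rceil\big),\qquad\delta=\exp\{-h/(3C_0^2)\},$$
with $k=M$ when $\alpha=1$. If $\delta>\frac18$, then $h$ is bounded and Theorem 3.1 applies. Otherwise note that $h/3\le d^2/k\le h$, so that (3.5) holds.

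If $k=M$, then $\Gamma_k=0$. If $k<M$, then $k(1-\alpha)\ge d\sqrt{1-\alpha}\ge h/2$, and Theorem 4.2 gives $\Gamma_k\le3e^{-h/4}/k$. Since $1/k\le h/d^2$, the right side of (3.5) is at most $Cd^{-2}e^{-ch}$.

*Lower bound for $D_d$.* Take
$$k=\big\lfloor\min\big(8d^2,\ 8d/\sqrt{1-\alpha},\ M/125\big)\big\rfloor .$$
Then $k\ge8d$, because $d\le M/1000$. Let $G$, $K$, $N$ and $\varepsilon_k$ be as in Lemma 4.1. Note that $2K\le m$. As before, unused machines are copies of an existing one.

For $e=0,1$ define a prior $H_e$ as follows. Draw $x$ from the distribution with moments $M_e$. Given $x$, let $p_1,\dots,p_K$ be independent, equal to 1 with probability $x$ and to 0 otherwise. By Lemma 4.2(a), $H_0\sim_dH_1$. Under $H_e$, a strategy that has used $s$ different machines has survived with probability $M_e(s)$. Put
$$\eta=\varepsilon_k/3,\qquad F_e=(1-\eta)G+\eta H_e ,$$
so that $F_0\sim_dF_1$.

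Let $\tau$ be optimal for $F_0$. Then $(1-\eta)L_G(\tau)\le\eta$, so $L_G(\tau)<\varepsilon_k$. By Lemma 4.1, $\tau$ has used more than $k$ machines by stage $N$. Parts (b) and (c) of Lemma 4.2 now give
$$V^*(F_1)-V^*(F_0)\ge V_{F_1}(\tau)-V_{F_0}(\tau)\ge\eta\,T_N\big(M_1(k)-M_0(k)\big)\ge\frac ck\,\alpha^{101k}e^{-Cd^2/k}.$$
We have $k\le8d^2$, $k\log(1/\alpha)\le16h$ and $d^2/k\le1+250h$. Therefore
$$D_d\ge V^*(F_1)-V^*(F_0)\ge c\,d^{-2}e^{-Ch}.\tag{4.5}$$

*Lower bound for $R_d$.* Take two sets of $K$ machines, labelled 0 and 1, and define priors $F^0,F^1$ as follows. Under $F^e$, with probability $1-\eta$ the two sets share one vector drawn from $G$. With probability $\eta$, set $e$ is drawn from $H_1$ and the other set is drawn independently from $H_0$. Then $F^0\sim_dF^1$, and $V^*(F^e)\ge V^*(F_1)$ for both $e$.

Given a strategy $\tau$, obtain $\bar\tau$ by forgetting the labels. Suppose that by some stage $\tau$ has used $s$ and $s'$ machines from the two sets, and $\bar\tau$ has used $\bar s\le s+s'$ machines. We have $M_1\ge M_0$ and $M_e(s)M_e(s')\le M_e(s+s')\le M_e(\bar s)$. Hence
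$$M_1(s)M_0(s')+M_0(s)M_1(s')\le M_1(s)M_1(s')+M_0(s)M_0(s')\le M_1(\bar s)+M_0(\bar s).$$
Summing over the stages and adding the contribution of $G$, we obtain
$$V_{F^0}(\tau)+V_{F^1}(\tau)\le V_{F_0}(\bar\tau)+V_{F_1}(\bar\tau)\le V^*(F_0)+V^*(F_1).$$
Thus $L_{F^0}(\tau)+L_{F^1}(\tau)\ge V^*(F_1)-V^*(F_0)$. By averaging, the same holds for randomized strategies. So $R_d$ is at least half the right side of (4.5). ∎

The theorem also shows how much independence the stay-on-a-winner rule needs in order to be nearly optimal.

**Corollary 4.1.** *Assume (4.1), and suppose that every set of at most $d$ of the $p_i$ is independent. Then staying with the best single machine has loss at most $Cd^{-2}e^{-ch}$.*

**Proof.** Let $\bar F$ be the product of the one-dimensional marginals, so that $F\sim_d\bar F$. For independent machines and geometric discounting, some single machine is optimal [4, Theorems 4.1 and 4.2, with the extension to $m$ machines noted in Section 1 there]. The payoff of a single machine is the same under $F$ and $\bar F$. So the loss of the best one under $F$ is $V^*(F)-V^*(\bar F)\le D_d$. ∎

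## 5. Conclusions

With a terminal reward, dependence among the machines can be ignored. With accruing payoffs it cannot, but termination at the first failure limits its effect. For any summable discount sequence, everything beyond the $d$-dimensional marginals accounts for at most $C/d^2$ of the total available payoff. For the geometric sequences of Section 4 this rate is attained when $d^2$ is small compared with $m$, $n$ and $1/(1-\alpha)$. Beyond that range the effect decays exponentially.

In the medical setting, a regimen within $\varepsilon$ of the best may have to move a surviving patient through on the order of $1/\varepsilon$ drugs. It can nevertheless be found from a study in which no patient receives more than on the order of $1/\sqrt\varepsilon$ drugs, and in the worst case no smaller order will do.

We have not determined the best absolute constants. Nor have we shown that the bound of Corollary 4.1 is sharp, or that the exponent of $m$ in Corollary 3.1 is optimal when patients may receive any number of machines.

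## References

[1] S. Agrawal, Y. Ding, A. Saberi and Y. Ye, Price of correlations in stochastic optimization, *Oper. Res.* 60 (2012) 150–162.

[2] O. Ben-Porat, L. Cohen, L. Leqi, Z.C. Lipton and Y. Mansour, Modeling attrition in recommender systems with departing bandits, *Proc. AAAI* (2022); arXiv:2203.13423.

[3] D.A. Berry, A Bernoulli two-armed bandit, *Ann. Math. Statist.* 43 (1972) 871–897.

[4] D.A. Berry and W.K. Viscusi, Bernoulli two-armed bandits with geometric termination, *Stochastic Process. Appl.* 11 (1981) 35–45.

[5] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, Bounds for small-error and zero-error quantum algorithms, *Proc. 40th IEEE FOCS* (1999) 358–368.

[6] J. Kahn, N. Linial and A. Samorodnitsky, Inclusion–exclusion: exact and approximate, *Combinatorica* 16 (1996) 465–477.

[7] G. Keinan and O. Ben-Porat, Modeling churn in recommender systems with aggregated preferences, arXiv:2502.18483 (2025).

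[8] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor, Tractable optimality in episodic latent MABs, *Proc. NeurIPS* (2022); arXiv:2210.03528.

[9] N. Linial and N. Nisan, Approximate inclusion–exclusion, *Combinatorica* 10 (1990) 349–365.

[10] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, *Comput. Complexity* 4 (1994) 301–313.

[11] S. Sachdeva and N.K. Vishnoi, Faster algorithms via approximation theory, *Found. Trends Theor. Comput. Sci.* 9 (2014) 125–210.

[12] K. Samaranayake, Stay-with-a-winner rule for dependent Bernoulli bandits, *Ann. Statist.* 20 (1992) 2111–2123.

[13] R. Špalek, A dual polynomial for OR, arXiv:0803.4516 (2008).

[14] R. de Wolf, A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions, *Quantum Inf. Comput.* 8 (2008) 943–950.
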